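# Exactly Unbiased Producer-Side A/B Testing of Rankings with Optimal Signal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that wants to learn how a new ranking model affects its producers must randomize the producers, yet it can show each consumer only one list. Nandy, Venugopalan, Lo and Chatterjee proved that their design, UniCoRn, merges the competing rankings with the least squared rank error. Their theorem does not control the bias of the estimated treatment effect. We show that every design that is optimal in their sense, including the later refinement of Wang and Ba, can miss almost all of an effect or reverse its sign. We then prove an optimality theorem for the effect itself. Consider any number of treatments, any ramp fractions and any rankings of $n$ independently assigned items. There is a design whose expected readout is *exactly* $\lambda$ times the true effect, for all item-specific rank to response functions, with $\lambda\ge 1-(1-1/n)^{n-1}\ge 1/2$. Dividing by the known constant $\lambda$ removes all bias. The first bound is best possible for every $n$. We also determine the optimal $\lambda$ for each individual session, up to an error that vanishes as the list grows. For one treatment at ramp $p$, a linear-time algorithm achieves $\lambda=\max(p,1-p)$, the largest value that can be guaranteed in all sessions.

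## 1 Introduction

A change to a recommender system moves attention from some sellers or content creators to others. To measure how these producers respond, platforms assign them at random to a control model and to one or more treatment models. Such an experiment suffers from interference. Each item should appear where its own model would put it after a full launch, but items in different groups may claim the same position.

Ha-Thuc et al. [2] keep these conflicts rare by using small ramps. Nandy et al. [1] allow ramps of any size. Their design, UniCoRn, sorts the items by the positions they claim, and their main theorem states that this minimizes the mean squared distance between realized and claimed positions. They point out that this criterion does not by itself control the accuracy of the treatment effect estimate, and they ask about other losses that do.

The closest later work is by Wang and Ba [3]. They keep the sorting step and choose the tie-breaking probabilities so that treatment and control are distorted equally. When the response is an item's utility times a position's attention, their experiment measures the effect under a smoothed attention function, which generally differs from the true effect. Zhu et al. [4] prove unbiasedness in a model that ignores position conflicts, and they study the bias caused by feedback loops.

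On the consumer side, interleaving methods have been optimized for sensitivity subject to validity constraints [5, 6, 7], and we borrow that viewpoint. Those methods assign credit to individual impressions. A producer-side readout uses only one aggregate outcome per randomized producer.

In this work we make the bias of that readout the criterion, and optimize it over all designs. *The key observation is that a displaced item does no harm if the distribution of its destination does not depend on its treatment, because its contribution then cancels between the groups.* All that remains is a known loss of signal.

Our contributions are the following.

- We prove that exactly unbiased producer-side measurement is possible for any number of treatments, and we find the sharp worst-case signal strength for every list length.
- We give a lower bound on the bias of every design in every session, and match it asymptotically.
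- We give efficient algorithms, including one for producers who own several items in a session.
- We prove that no tie-breaking rule can give UniCoRn these guarantees.

Section 2 sets up the problem. Section 3 presents the designs and the theorems. Section 4 compares them with earlier designs, and Section 5 discusses limitations. All proofs are in the appendix.

## 2 Problem setup

**Notation and terminology:** There are variants $k=0,\dots,K$ with ramp fractions $p_k>0$ summing to one. Each producer $u$ independently receives a label $Z_u$ with $\mathbb P(Z_u=k)=p_k$, and $P_k$ is the set of producers with label $k$.

A session has $n\ge2$ items and positions $[n]=\{1,\dots,n\}$. Item $i$ inherits its producer's label, written $Z_i$. Unless stated otherwise, the items of a session have distinct producers, so their labels are independent. This is the model used for the bias and variance bounds of [1].

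The counterfactual ranking $R_k$ is the bijection from items to positions that variant $k$ would produce. Item $i$ *requests* position $W_i=R_{Z_i}(i)$, which is called the ideal rank in [1]. A *design* $\mathcal D$ is any randomized rule that turns the rankings and labels into a bijection $R_{\mathcal D}$. Its *exposures* are the probability vectors
$$M_{ik}(j)=\mathbb P\big(R_{\mathcal D}(i)=j\mid Z_i=k\big).$$
We write $\delta_j$ for the point mass at $j$ and $U$ for the uniform distribution on $[n]$. Set
$$X_{ij}=\mathbb P(W_i=j),\qquad q_j=\prod_i(1-X_{ij}),\qquad q=\max_j q_j .$$
The matrix $X$ is doubly stochastic, and $q_j$ is the probability that nobody requests $j$. Since $1-\sum_{k\in S}p_k\le\prod_{k\in S}(1-p_k)$ for every set $S$ of variants, we have $q\le\prod_k(1-p_k)<1/e$. Also $q>0$ unless all the rankings coincide. For two distinct rankings and $p=p_1$, we have $q=p(1-p)$.

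**Design bias and strength:** An item $i$ shown at position $j$ in session $s$ adds $y_{s,i}(j)$ to the outcome $Y_u$ of its producer. The functions $y_{s,i}$ are unknown and arbitrary. They, the sessions and the counterfactual rankings do not depend on the labels. The outcome $Y_u$ may also contain independent centered noise of variance $\sigma_u^2$. The effect of launching $k$ in place of $l$, and the usual readout, are
$$\tau_{kl}=\sum_{s,i}\big[y_{s,i}(R_k(i))-y_{s,i}(R_l(i))\big],\qquad \Delta_{kl}=\frac1{p_k}\sum_{u\in P_k}Y_u-\frac1{p_l}\sum_{u\in P_l}Y_u .$$
We suppress the session index on $R$ and $M$. By linearity,
$$\mathbb E\Delta_{kl}=\sum_{s,i}\langle M_{ik}-M_{il},\,y_{s,i}\rangle. \tag{1}$$
It therefore suffices to design each session separately.

**Definition 1.** The bias of a design in a session is its largest error in the effect on one item, over responses with values in $[0,1]$:
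$$\mathrm{Bias}(\mathcal D)=\max_{i,k,l}\ \max_{y\in[0,1]^n}\Big|\langle M_{ik}-M_{il},y\rangle-\big[y(R_k(i))-y(R_l(i))\big]\Big|.$$

**Definition 2.** A design is *proportional with strength* $\lambda\in(0,1]$ if
$$M_{ik}-M_{il}=\lambda\,(\delta_{R_k(i)}-\delta_{R_l(i)})\quad\text{for all } i,k,l.$$

By (1), the estimators $\Delta_{kl}/\lambda$ are unbiased for all response functions **if and only if** the design is proportional with strength $\lambda$ in every session. The noise adds $\lambda^{-2}(p_k^{-1}+p_l^{-1})\sum_u\sigma_u^2$ to their variance, so we want $\lambda$ to be large.

Unless all rankings coincide, a proportional design has $\mathrm{Bias}(\mathcal D)=1-\lambda$. A lower bound on bias is thus also an upper bound on strength. Strength can always be reduced to a common value across sessions by showing $R_0$ with a suitable probability.

## 3 ProCoRn: Proportional Counterfactual Rankings

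### 3.1 The ProCoRn algorithm

We begin with one treatment and one control. Exchanging their roles if necessary, assume $p=p_1\le1/2$.

The items with $R_0(i)\ne R_1(i)$ split into cycles. In a cycle of length $m\ge2$, index the items modulo $m$ so that $R_1(i)=R_0(i+1)$, and call $R_0(i)$ *slot* $i$. Item $i$ then requests slot $i$ in control and slot $i+1$ in treatment. Define numbers $a_g\in[0,1]$ by
$$a_{m-1}=1,\qquad a_{m-2}=0\ \ (\text{if } m\ge3),\qquad a_{g-1}=1-pa_g\ \ (2\le g\le m-2), \tag{2}$$
and put
$$s_m=1-p(1-p)^{m-2}-p^2\sum_{g=1}^{m-2}a_g(1-p)^{g-1}.$$
We will see that $s_m\ge1-p$.

> **Algorithm 1** (one treatment). Leave the items with $R_0(i)=R_1(i)$ in place. For each cycle, of length $m$:
>
> 1. With probability $1-(1-p)/s_m$, place its items according to $R_0$ and go to the next cycle.
> 2. If all its labels agree, grant all its requests and go to the next cycle.
> 3. For each maximal run $i,\dots,i+g-1$ of control items, both $i-1$ and $i$ request slot $i$, and nobody requests slot $i+g$. Send item $i$ to slot $i+g$ with probability $a_g$, and otherwise send item $i-1$ there.
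> 4. Grant all remaining requests.

Given the two rankings, the algorithm uses $O(n)$ operations. Like UniCoRn, it needs no knowledge of the producer-consumer graph.

### 3.2 Handling multiple treatments

With more variants, many items may request one position. We choose among them by the fair contention resolution rule of Feige and Vondrák [8]. Let $A_j=\{i:W_i=j\}$. A sole requester is always selected. If $|A_j|\ge2$, the rule selects $i\in A_j$ with probability
$$\frac{1}{|A_j|-1}\sum_{a\in A_j\setminus\{i\}}X_{aj}+\frac1{|A_j|}\sum_{a\notin A_j}X_{aj}. \tag{3}$$
They prove that, when requests are independent and $\sum_aX_{aj}=1$, each item is selected with probability exactly $1-q_j$ given that it requests $j$.

> **Algorithm 2** (any number of treatments, with a parameter $\bar q\in[q,1/2]$).
>
> 1. Independently *close* each position $j$ with probability $\kappa_j=1-(1-\bar q)/(1-q_j)$.
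> 2. Give each open position with $A_j\neq\emptyset$ to the item selected by (3). Call these items *winners*, the other items *losers*, and the unfilled positions *vacant*.
> 3. Match the losers to the vacant positions by a uniformly random bijection.

Algorithm 2 is nearly proportional. The proof of Theorem 1 corrects it to an exactly proportional design.

### 3.3 Theoretical results

Our main theorem replaces optimality for squared rank error by optimality for the treatment effect. As in [1], the comparison is with all designs. Let
$$\beta_n=(1-1/n)^{n-1},$$
which decreases from $\beta_2=1/2$ to $1/e$.

**Theorem 1 (Optimal unbiased designs).** *Consider a session with any number of variants, any ramp fractions and any rankings that are not all equal. Let $\bar q\in[q,1/2]$.*

1. *There is a design whose exposures are*
$$M_{ik}=\lambda\,\delta_{R_k(i)}+(1-\lambda)U,\qquad\text{where}\quad 1-\lambda=\min\Big\{\beta_n,\ \bar q+\frac{40}{\bar q\,n}\Big\}. \tag{4}$$
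*It is proportional with strength $\lambda\ge1/2$, and its bias is $1-\lambda$.*
2. *Every design, proportional or not, has $\mathrm{Bias}(\mathcal D)\ge q$.*
3. *For every $n\ge2$ there are variants, ramp fractions and rankings of $n$ items for which every design has $\mathrm{Bias}(\mathcal D)\ge\beta_n$.*

Parts 1 and 3 show that the minimax bias for lists of length $n$ is exactly $\beta_n$. Parts 1 and 2 show that the optimal bias in each individual session lies between $q$ and $q+40/(qn)$. For $n\ge4$, the choice $\bar q=\max(q,n^{-1/2})$ also bounds it by $q+41/\sqrt n$, uniformly over variants, ramps and rankings. All these upper bounds are achieved by designs whose bias disappears on division by $\lambda$.

The main step in the proof is a comparison inequality for random assignment problems (Lemma 1). It reduces arbitrary rankings to independent uniform requests, where symmetry solves the problem.

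The next theorem gives the guarantees of the explicit algorithms.

**Theorem 2 (Efficient designs).**

1. *For one treatment at ramp $p$, Algorithm 1 is proportional with strength $\max(p,1-p)$. No design has larger strength in a session with two oppositely ranked items.*
2. *If $\bar qn\ge40$, each exposure $M_{ik}$ of Algorithm 2 is within total variation distance $11/(\bar qn)$ of $(1-\bar q)\delta_{R_k(i)}+\bar qU$. Hence its bias is at most $\bar q+22/(\bar qn)$.*

Appendix A.2 drops the assumption of distinct producers. It gives an explicit, exactly proportional design for any number of variants, with a smaller constant strength.

## 4 Evaluation

### 4.1 Impact of the ramp

The table lists the largest strength that can be guaranteed over all rankings. Every entry is best possible, by Theorem 1 and part 1 of Theorem 2.

| Experiment | Over all list lengths | As $n\to\infty$ |
|---|---|---|
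| One treatment at ramp $p$ | $\max(p,1-p)$ | $1-p(1-p)$ |
| One treatment at 10% | $0.9$ | $0.91$ |
| One treatment at 50% | $0.5$ | $0.75$ |
| Arbitrary variants and ramps | $1/2$ | $1-1/e$ |

Exact unbiasedness therefore never requires multiplying the noise variance by more than $4$. At a 10% ramp, Algorithm 1 multiplies it by less than $1.24$.

### 4.2 Comparison with existing methods

Say that a design *sorts* if $W_i<W_{i'}$ always implies $R_{\mathcal D}(i)<R_{\mathcal D}(i')$. Every minimizer of the expected squared rank error sorts, since exchanging an inverted pair strictly reduces that error. In particular, the optimal version of UniCoRn ($\alpha=1$) sorts, as does the design of Wang and Ba.

**Proposition 1.** *Fix one treatment with ramp $p\in(0,1)$, and let $R_0(i)=i$ and $R_1(i)=n+1-i$. Every design that sorts has the following properties.*

1. *If $n=2r$, then*
$$\mathrm{Bias}(\mathcal D)\ge1-\max_t\mathbb P\big(\mathrm{Bin}(r-1,p)=t\big)=1-O(n^{-1/2}).$$
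*The bound is witnessed by a nonincreasing response function.*
2. *If $n=5$, there are nonnegative item utilities and a nonincreasing attention function for which $\tau_{10}=1$ but $\mathbb E\Delta_{10}\le-1$.*

For $n=100$ and $p=1/2$, sorting has bias above $0.88$ in this session, while (4) has bias below $0.37$ before rescaling and none after. As $n$ grows, the first bound tends to $1$ and the second to the optimal value $1/4$. By part 2, no positive rescaling can repair a sorting design.

The design (4) also satisfies both principles proposed in [3], for any number of treatments. It is *consistent*: the law of the realized position given the requested one is the same in all groups. It is *monotone*: it replaces an attention function $h$ by $\lambda h$ plus a constant.

## 5 Discussion

Keeping items close to their ideal positions and measuring the treatment effect are different goals, and Proposition 1 shows that they can be incompatible. For the second goal, the unavoidable loss in long lists is the largest probability that a position goes unrequested. That loss can be made to act as a known scalar.

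**Limitations and future work:** The exact designs of Theorem 1 come from a separation argument. They can be computed by a linear program of exponential size, and we do not give a polynomial-time sampler for them. We have not optimized the constant $40$, so the second term in (4) helps only for long lists. The optimal strength when producers own several items in a session remains open.

Our designs may move an item far from its requested position, and may move items even when no requests collide. This is a cost to consumers during the experiment. Finally, we assume that outcomes add over impressions and depend on an item's own position. Substitution between items, nonlinear aggregation and feedback loops [4] are outside this model.

## A Appendix

### A.1 Proofs

For vectors $x_1,\dots,x_n\in\mathbb R^n$, let $\mathrm{OPT}(x_1,\dots,x_n)=\max_\pi\sum_ix_i(\pi(i))$, where the maximum is over permutations of $[n]$.

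The first lemma is in the spirit of Hoeffding's comparison of unequal and equal independent trials [9]. Its first two steps are classical: the exchange property of valuated matroids [10], and the negative type of tree metrics (see [11] for the connection). We prove both for completeness.

**Lemma 1.** *Let $x_1,\dots,x_n$ be independent random vectors with finitely supported laws $\mu_1,\dots,\mu_n$. Let $x_1',\dots,x_n'$ be independent with common law $\bar\mu=\frac1n\sum_i\mu_i$. Then*
$$\mathbb E\,\mathrm{OPT}(x_1,\dots,x_n)\ge\mathbb E\,\mathrm{OPT}(x_1',\dots,x_n').$$

**Proof.** Let $\Omega$ be the union of the supports. In the first two steps, fix $x_3,\dots,x_n$ and consider the symmetric function $H(a,b)=\mathrm{OPT}(a,b,x_3,\dots,x_n)$.

**Step 1 (Exchange):** For all vectors $a,b,c,d$,
$$H(a,b)+H(c,d)\le\max\{H(c,b)+H(a,d),\ H(d,b)+H(a,c)\}. \tag{5}$$
To see this, regard $a,b,c,d$ as four distinct rows, even if some of the vectors are equal. Superimpose an optimal matching for $H(a,b)$ and one for $H(c,d)$. Every position and every common row meets one edge of each matching, while $a,b,c,d$ have degree one. The alternating path from $a$ enters rows only along edges of the second matching, so it ends at $c$ or $d$. Exchanging the two matchings along this path preserves their total value and proves (5).

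**Step 2 (Negative type):** Fix $o\in\Omega$ and put $G(a,b)=H(a,o)+H(b,o)-H(a,b)$. Taking $d=o$ in (5) gives
$$G(a,b)\ge\min\{G(a,c),G(c,b)\}.$$
For each real $t$, the relation $G(a,b)\ge t$ is thus symmetric and transitive. It is therefore an equivalence relation on a subset of $\Omega$. For any $\eta:\Omega\to\mathbb R$,
$$\sum_{a,b}\eta(a)\eta(b)1_{\{G(a,b)\ge t\}}=\sum_{\text{classes }C}\Big(\sum_{a\in C}\eta(a)\Big)^2\ge0 .$$
Suppose $\sum_a\eta(a)=0$. Integrating over $t\ge\min G$ yields
$$\sum_{a,b}\eta(a)\eta(b)H(a,b)=-\sum_{a,b}\eta(a)\eta(b)G(a,b)\le0. \tag{6}$$

**Step 3 (Averaging):** The expected optimum $\Phi(\mu_1,\dots,\mu_n)$ is symmetric and multilinear in the laws. With $\rho=(\mu_1+\mu_2)/2$ and $\eta=\mu_1-\mu_2$, inequality (6) gives
$$\Phi(\rho,\rho,\mu_3,\dots,\mu_n)-\Phi(\mu_1,\mu_2,\mu_3,\dots,\mu_n)=\tfrac14\Phi(\eta,\eta,\mu_3,\dots,\mu_n)\le0.$$
So averaging any two laws never increases $\Phi$.

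Consider the $n$-tuples of laws on $\Omega$ that have mean $\bar\mu$ and whose $\Phi$-value is at most $\Phi(\mu_1,\dots,\mu_n)$. They form a nonempty compact set. Choose a member minimizing the sum of the squared Euclidean norms of its laws. Averaging two unequal laws would stay in the set and strictly reduce this sum. Hence all laws of the minimizer equal $\bar\mu$. ∎

We turn this inequality into a design by a separation argument of the kind used for reduced-form auctions [12].

**Lemma 2.** *Let $\nu_{ik}$ be probability vectors on $[n]$ with $\sum_{i,k}p_k\nu_{ik}(j)=1$ for every $j$. Then some design has exposures $(1-\beta_n)\nu_{ik}+\beta_nU$.*

**Proof.** The exposure arrays of all designs form a compact convex set. Since every $p_k$ is positive, each linear functional on this set can be written, for some vectors $y_{ik}\in\mathbb R^n$, as
$$\sum_{i,k}p_k\langle y_{ik},M_{ik}\rangle=\mathbb E\sum_iy_{iZ_i}(R_{\mathcal D}(i)).$$
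It is maximized by choosing an optimal assignment for each vector of labels. By the separating hyperplane theorem, it suffices to prove
$$\mathbb E\,\mathrm{OPT}(y_{1Z_1},\dots,y_{nZ_n})\ge\sum_{i,k}p_k\big\langle y_{ik},(1-\beta_n)\nu_{ik}+\beta_nU\big\rangle. \tag{7}$$

Create $n$ independent agents. Each draws a pair $(i,k)$ with probability $p_k/n$, takes the value vector $y_{ik}$, and requests a position drawn from $\nu_{ik}$. By Lemma 1, the left side of (7) is at least the expected value of any rule that matches these agents to the positions.

The agents' requests are independent and, by hypothesis, uniform on $[n]$. Give each requested position to a uniformly chosen requester, and match the remaining agents and positions uniformly at random. Condition on one agent's pair and on its request $w$. It receives $w$ with probability
$$\mathbb E\frac1{1+\mathrm{Bin}(n-1,1/n)}=1-(1-1/n)^n=1-\beta_n+\frac{\beta_n}n.$$
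By symmetry, all its other positions are equally likely. Its position therefore has law $(1-\beta_n)\delta_w+\beta_nU$. Averaging over $w$ and $(i,k)$, and summing over the agents, gives the right side of (7). ∎

The next lemma says that Algorithm 2 spreads its losers almost uniformly, apart from a few flagged items.

**Lemma 3.** *Suppose $L:=\bar qn-6>0$. Using extra randomness, one can flag some of the losers in Algorithm 2 so that the following hold for all $i,k,j$, conditionally on $Z_i=k$:*
$$\mathbb P(i\text{ is unflagged and placed at }j)\le(1-\bar q)\delta_{R_k(i)}(j)+\bar q^{\,2}/L, \tag{8}$$
$$\mathbb P(i\text{ is flagged})\le6/L,\qquad \mathbb P(j\text{ holds a flagged item})\le5/L. \tag{9}$$

**Proof.** Let $w=R_k(i)$. The algorithm reads the labels only through the requests, so we may condition on $W_i=w$ instead. Given this event, $i$ wins with probability $(1-\kappa_w)(1-q_w)=1-\bar q$. Unconditionally, each position $j$ is vacant with probability $\kappa_j+(1-\kappa_j)q_j=\bar q$. Let $V$ be the number of vacant positions, which equals the number of losers.

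**Step 1 (There are many vacancies):** Let $J$ be a set of at most three positions, and let $V_J$ count the vacancies outside $J$. Let $\mathcal G_J$ record, for each $j\in J$, the set $A_j$, whether $j$ is closed, and its winner. We claim that
$$\mathbb E\big[(1+V_J)^{-1}\mid\mathcal G_J\big]\le1/L. \tag{10}$$

Given $\mathcal G_J$, the items outside $\bigcup_{j\in J}A_j$ make independent requests conditioned to avoid $J$. Generate these as follows. Draw unconditioned requests for all items, delete the items of $\bigcup_{j\in J}A_j$, and redraw each remaining request that lies in $J$ from its conditioned law. Deletions destroy no vacancy. The expected number of redraws is at most $\sum_a\sum_{j\in J}X_{aj}\le3$, and each destroys at most one vacancy. Hence
$$\mathbb E[V_J\mid\mathcal G_J]\ge(n-3)\bar q-3\ge L.$$

When balls are placed in bins independently, with possibly different laws, the occupancy counts $B_j$ are negatively associated [13]. In particular, $\mathbb E\prod_jf_j(B_j)\le\prod_j\mathbb Ef_j(B_j)$ for nonnegative nondecreasing functions $f_j$. For $t\in[0,1]$ and $j\notin J$, take $f_j(0)=t$ and $f_j(b)=\kappa_jt+1-\kappa_j$ for $b\ge1$. This gives
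$$\mathbb E[t^{V_J}\mid\mathcal G_J]\le\prod_{j\notin J}\big(1-(1-t)\,\mathbb P(j\text{ is vacant}\mid\mathcal G_J)\big)\le e^{-(1-t)L}.$$
Integrating over $t\in[0,1]$ proves (10).

**Step 2 (Flags):** Draw a copy $(W'_a)$ of the request vector, independent of everything else. For each position $v$, put
$$F_v=\{v\}\cup\{W'_a:a\in A_v\}.$$
Flag a loser $b$ if its final position lies in $F_{W_b}$.

**Step 3 (Proof of (8)):** If $i$ is unflagged and placed at $w$, then it is a winner. This settles the case $j=w$.

Let $j\ne w$, and condition on $\mathcal G_{\{w\}}$ with $A_w=A$. The probability that $j$ is vacant and lies outside $F_w$ is at most
$$\kappa_j+(1-\kappa_j)\prod_{a\notin A}\Big(1-\frac{X_{aj}}{1-X_{aw}}\Big)\prod_{a\in A}(1-X_{aj})\le\kappa_j+(1-\kappa_j)q_j=\bar q .$$
So, given $W_i=w$, the event that $i$ loses, $j$ is vacant and $j\notin F_w$ has probability at most $\bar q^{\,2}$. This event is determined by $\mathcal G_{\{w,j\}}$ and $W'$. On it, the final bijection sends $i$ to $j$ with probability $1/V\le(1+V_{\{w,j\}})^{-1}$. Now (10) gives (8).

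**Step 4 (Proof of (9)):** Condition on everything except the final bijection. If $i$ is a loser, it is flagged with probability at most $(|A_w|+1)/V$, and
$$V\ge\max(1,V_{\{w\}})\ge(1+V_{\{w\}})/2.$$
Since $\mathbb E[\,|A_w|\mid W_i=w]\le2$, inequality (10) gives the first bound in (9).

The number of items $b$ with $j\in F_{W_b}$ is at most $|A_j|+\sum_a1_{\{W'_a=j\}}|A_{W_a}|$. Averaging over $W'$, the second probability in (9) is at most
$$\mathbb E\Big[\frac{1_{\{j\text{ vacant}\}}}{V}\Big(|A_j|+\sum_{a,v}X_{aj}1_{\{W_a=v\}}|A_v|\Big)\ \Big|\ W_i=w\Big],$$
where the fraction is zero if $j$ is not vacant. If $j\in J$ is vacant, then $V\ge1+V_J$. Apply (10) with $J=\{w,j\}$ to the first term, and with $J=\{w,j,v\}$ to the term indexed by $(a,v)$. We have $\mathbb E[\,|A_j|\mid W_i=w]\le2$. We also have $\mathbb E[\,|A_{W_a}|\mid W_i=w]\le3$, because the items other than $a$ and $i$ contribute at most one in expectation. The total is at most $(2+3\sum_aX_{aj})/L=5/L$. ∎

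**Proof of Theorem 1.**

*Part 1.* Lemma 2 with $\nu_{ik}=\delta_{R_k(i)}$ gives exposures of the form (4) with $1-\lambda=\beta_n$. It remains to treat the case $\bar q+40/(\bar qn)<\beta_n$. Then $\bar qn>40$, so $L\ge0.85\,\bar qn$.

Run Algorithm 2 with the flags of Lemma 3. Let $S$ be the partial permutation matrix of the unflagged items. Let $b$ and $c$ be the indicator vectors of the flagged items and of their positions, and let $f$ be the number of flagged items. The matrix
$$\frac1{1+f/n}\Big(S+\frac{b\mathbf 1^\top+\mathbf 1c^\top}{n}\Big)$$
is doubly stochastic. By the Birkhoff–von Neumann theorem it is the mean of a random permutation matrix, which we output. By (8) and (9), the exposures $M'_{ik}$ of this design satisfy, entrywise,
$$M'_{ik}\le(1-\bar q)\delta_{R_k(i)}+\frac{n\bar q^{\,2}+11}{L}\,U=(1-\bar q)\delta_{R_k(i)}+(\bar q+\varepsilon)U,$$
where $\varepsilon=(6\bar q+11)/L\le14/L\le20/(\bar qn)$.

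We fill the gap in this inequality using Lemma 2. Define
$$\nu_{ik}=\varepsilon^{-1}\big[(1-\bar q)\delta_{R_k(i)}+(\bar q+\varepsilon)U-M'_{ik}\big].$$
These are probability vectors. Each of the arrays $(\delta_{R_k(i)})$, $(U)$ and $(M'_{ik})$ satisfies the hypothesis of Lemma 2, so $(\nu_{ik})$ does too. Let $\mathcal D''$ be the design that the lemma provides, and put $\gamma=1-\beta_n\ge1/2$.

Use the design with exposures $M'$ with probability $\gamma/(\gamma+\varepsilon)$, and use $\mathcal D''$ otherwise. The resulting exposures are
$$\frac{\gamma(M'_{ik}+\varepsilon\nu_{ik})+\varepsilon\beta_nU}{\gamma+\varepsilon}=\lambda'\delta_{R_k(i)}+(1-\lambda')U,\qquad \lambda'=\frac{1-\bar q}{1+\varepsilon/\gamma}\ge1-\bar q-2\varepsilon .$$
Thus $\lambda'\ge\lambda$. Mixing with a uniformly random permutation gives (4) exactly.

*Part 2.* For any design and any position $j$,
$$\sum_{(i,k):\,R_k(i)=j}p_kM_{ik}(j)=\mathbb P(j\text{ is given to an item that requests it})\le1-q_j. \tag{11}$$
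The weights on the left sum to one. Choose $j$ with $q_j=q$. Then some pair $(i,k)$ has $R_k(i)=j$ and $M_{ik}(j)\le1-q$. Since $q>0$, we have $X_{ij}<1$, so $R_l(i)\ne j$ for some $l$. For the response $y=\delta_j$, the true effect on item $i$ is $1$, while $M_{ik}(j)-M_{il}(j)\le1-q$.

*Part 3.* Take $n$ variants with $p_k=1/n$ and $R_k(i)\equiv i+k \pmod n$. Then every $q_j$ equals $(1-1/n)^n$. Let $h$ be the average of $M_{ik}(R_k(i))$ over all pairs $(i,k)$. By (11), $1-h\ge(1-1/n)^n$.

For fixed $i$ and $l$, the positions $R_k(i)$ with $k\ne l$ are exactly the positions other than $R_l(i)$. Hence the average of $M_{ik}(R_k(i))-M_{il}(R_k(i))$ over all $i$ and $k\ne l$ is
$$h-\frac{1-h}{n-1}=1-\frac{n(1-h)}{n-1}\le1-\beta_n .$$
Choose a triple $(i,k,l)$ whose value is at most this average. The response $y=\delta_{R_k(i)}$ has true effect $1$, so the bias is at least $\beta_n$. ∎

**Proof of Theorem 2.**

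*Part 1.* Fix a cycle of length $m$, and first omit step 1 of Algorithm 1. A control item $i$ moves to slot $i+g$ only if it begins a maximal control run of length $g$. A treated item $i$ moves to slot $i+1+g$ only if such a run follows it. Conditionally on the item's own label, these moves have the following probabilities.

| | $1\le g\le m-2$ | $g=m-1$ |
|---|---|---|
| Control, to slot $i+g$ | $a_g\,p^2(1-p)^{g-1}$ | $a_{m-1}\,p(1-p)^{m-2}$ |
| Treated, to slot $i+1+g$ | $(1-a_g)\,p(1-p)^g$ | $(1-a_{m-1})(1-p)^{m-1}=0$ |

By (2), the two labels give the same probability to slot $i+g$ for each $2\le g\le m-1$. The two exposures therefore differ only at slots $i$ and $i+1$. A treated item $i$ never occupies slot $i$, and a control item $i$ does so with probability $s_m$. Thus
$$M_{i1}-M_{i0}=s_m(\delta_{R_1(i)}-\delta_{R_0(i)}).$$
A control item $i$ can be displaced only if item $i-1$ is treated, so $s_m\ge1-p$. Step 1 is therefore well defined, and it multiplies the difference by $(1-p)/s_m$. The strength is $1-p=\max(p,1-p)$.

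For the converse, take two oppositely ranked items and $p\le1/2$. Let $f_{ab}\in[0,1]$ be the probability of showing $R_1$ when the labels are $(a,b)$. Proportionality for the two items gives
$$\lambda=(1-p)(f_{10}-f_{00})+p(f_{11}-f_{01})=(1-p)(f_{01}-f_{00})+p(f_{11}-f_{10}).$$
Averaging the two expressions,
$$\lambda=pf_{11}-(1-p)f_{00}+(1-2p)\frac{f_{10}+f_{01}}2\le1-p.$$

*Part 2.* The total variation distance is the sum of the positive entries of $M_{ik}-(1-\bar q)\delta_{R_k(i)}-\bar qU$. By (8) and (9), this sum is at most
$$\Big(\frac{n\bar q^{\,2}}L-\bar q\Big)+\frac6L=\frac{6\bar q+6}{L}\le\frac9{0.85\,\bar qn}\le\frac{11}{\bar qn}.$$
Applying this to both exposures in Definition 1 gives the bound on the bias. ∎

**Proof of Proposition 1.**

*Part 1.* Consider item $r$ and the response $y(j)=1_{\{j\le r\}}$. The true effect is $-1$. Items $r$ and $r+1$ request positions in $\{r,r+1\}$, and no other item does. Let $B$ count the items requesting a position smaller than $r$. It is independent of $Z_r$, and it is a sum of independent $\mathrm{Bin}(r-1,p)$ and $\mathrm{Bin}(r-1,1-p)$ variables.

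A sorting design puts item $r$ at position $B+1$ or $B+2$. Whatever its label, its response is $1$ if $B\le r-2$ and $0$ if $B\ge r$. Therefore
$$|\langle M_{r1}-M_{r0},y\rangle|\le\mathbb P(B=r-1)\le\max_t\mathbb P\big(\mathrm{Bin}(r-1,p)=t\big).$$
For fixed $p$, the right side is $O(n^{-1/2})$.

*Part 2.* Let only the top position receive attention. Give item $5$ utility $1$, item $2$ utility $c=2/(p(1-p)^2)$, and the other items utility $0$. Item $2$ is first in neither ranking, so $\tau_{10}=1$.

In treatment, item $2$ requests position $4$. It is then never placed first, because item $3$ always requests position $3$. In control, it is placed first whenever item $1$ is treated and items $4$ and $5$ are in control. By (1), $\mathbb E\Delta_{10}\le1-c\,p(1-p)^2=-1$. ∎

### A.2 Extension to producers with several items in a session

Suppose producer $u$ owns $n_u$ items of the session, all carrying the label $Z_u$. Equation (1) and Definition 2 are unchanged. Let $x_{uw}$ be the probability that some item of $u$ requests $w$. Items of one producer never request the same position, so $\sum_ux_{uw}=1$.

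Fix a producer $u^*$ with the most items. Put $\alpha_{u^*}=0$ and $\alpha_u=1/3$ for $u\ne u^*$. For $u\ne u^*$, define
$$\pi_{uw}=\sum_{v\ne u}\frac{n_v}{n-1}(1-\alpha_v)\prod_{v'\notin\{u,v\}}(1-\alpha_{v'}x_{v'w}).$$
Here $n_u\le n/2$, and each product is at least $1-\frac13\sum_{v'}x_{v'w}=\frac23$. Hence $\pi_{uw}\ge\frac12\cdot\frac23\cdot\frac23=\frac29$.

> **Algorithm 3.** With probability $2/29$, grant the requests of $u^*$ and fill the other positions in a fixed order. Otherwise:
>
> 1. Place the items by a uniformly random permutation. Independently make each producer $u$ *active* with probability $\alpha_u$.
> 2. Say that an item of an active producer $u$ with request $w$ *qualifies* if the item at $w$ has an inactive producer and no other item of an active producer requests $w$.
> 3. Swap each qualifying item with the item at its requested position $w$, with probability $2/(9\pi_{uw})$.

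**Proposition 2.** *For any ownership of items, any variants, any ramp fractions and any rankings, Algorithm 3 is proportional with strength $2/29$.*

**Proof.** The swaps involve disjoint pairs, so the output is a ranking. The first branch reads only the label of $u^*$, and the second branch never reads it. Hence the items of $u^*$ have strength $2/29$.

Now take an item of $u\ne u^*$. Its label is read only in the second branch, and only when $u$ is active. Condition on this event, on the label, which determines the request $w$, and on the item's initial position $j$.

If $j=w$, the item stays at $w$. If $j\ne w$, the item at $w$ is uniform among the other $n-1$ items, so our item qualifies with probability exactly $\pi_{uw}$. It therefore moves to $w$ with probability $2/9$ and otherwise stays at $j$. Averaging over $j$, its position has law $\frac29\delta_w+\frac79U$. Its strength is $\frac{27}{29}\cdot\frac13\cdot\frac29=\frac2{29}$. ∎
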